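\documentclass[11pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\numberwithin{equation}{section}

\title{A Short Proof of the Sharp Sample Size Conditions\\ for Learning Gaussian Polytrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a Gaussian linear polytree model on $p$ nodes whose absolute edge correlations are at least $\rho_{\min}$ and are bounded away from one. Lou, Hu and Li proved that the optimal sample size has order $(\log p)/\rho_{\min}^2$ for the skeleton and $(\log p)/\rho_{\min}^4$ for the Markov equivalence class. We give a short, self-contained proof of this result. For sufficiency, the only probabilistic estimate comes from placing a sample correlation between two regression slopes. For necessity, regressing out one variable turns both tasks into that of locating one correlated pair among otherwise independent Gaussians, and the Cauchy--Schwarz inequality finishes the proof. The argument also gives explicit constants and removes the restriction $\rho_{\min}<1/\sqrt p$ from the lower bound theorem.
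\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question about directed graphical models is how many observations it takes to learn the graph. Polytrees, the directed acyclic graphs (DAGs) obtained by orienting a tree, form one of the few classes for which the answer is known. The classical method of \citet{rebane1987recovery} finds the undirected tree, or skeleton, by the spanning tree algorithm of \citet{chow1968approximating}, and then orients edges by testing independence. Its target is the Markov equivalence class, which is encoded by a completed partially directed acyclic graph (CPDAG).

For Gaussian linear structural equation models (SEM), the main result of \citet[Theorems 3.5--3.7]{lou2021learning} is that this method is optimal. If the absolute edge correlations lie between $\rho_{\min}$ and a constant below one, then sample sizes of order $(\log p)/\rho_{\min}^2$ for the skeleton and $(\log p)/\rho_{\min}^4$ for the CPDAG are sufficient, and neither order can be improved. The purpose of this paper is to give a simpler proof of all four bounds, for the same algorithm and with the same or better error probabilities.

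Several later papers treat related problems. \citet{tramontano2022learning} analyze the Chow--Liu algorithm under log-concave noise, by concentrating sample covariances and then applying a perturbation lemma to pass to correlations. \citet{wang2024optimal} obtain the optimal order $(\log p)/c^2$ in terms of a strong faithfulness parameter $c$, and \citet{gao2025optimal} derive that order from a general reduction to conditional independence testing. The Gaussian hard instances in the last two papers have no v-structures, and they do not separate the two powers of $\rho_{\min}$. We therefore compare our proof with the original one.

The longest part of that proof concerns necessity. It combines Fano's inequality with an entropy bound of \citet{wang2010information}. For each of two families of polytrees it then evaluates the determinant of an averaged $p\times p$ covariance matrix through Schur complements. For the CPDAG this takes a further eigenvalue computation, and the fourth power emerges from a cancellation among logarithms. We observe that a change of variables makes these steps unnecessary. Start from a star with all arrows leaving the hub and all edge correlations equal to $\rho$. Attach a new leaf to one of the leaves, or else reverse two arrows. In either case, once the hub is regressed out, \emph{exactly one pair of variables remains correlated}. Its correlation $r$ has order $\rho$ in the first case and $\rho^2$ in the second. Locating such a pair takes order $(\log p)/r^2$ observations, which gives both lower bounds.

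For sufficiency, the original proof imports its concentration inequality from \citet{vershynin2012introduction} and \citet{kalisch2007estimating}; the latter bound rests on the exact density of the sample correlation. We use instead that a sample correlation lies between two regression slopes, each of which is Gaussian given its regressor. This proves the inequality in a few lines. The remaining deterministic steps are standard and follow the outline of \citet{lou2021learning}, with a single edge exchange in place of the two-tree lemma of \citet{bresler2020learning}. We prove these steps too. The only theorem we quote is the graphical description of Markov equivalence.

Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:main} proves the sufficient and the necessary conditions, and Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Polytree Models and the Learning Procedure}
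\label{sec:model}

This section fixes notation and recalls known material.

\subsection{Linear Polytree Models}

Let $T$ be an orientation of a tree $\T$ on $\{1,\ldots,p\}$, where $p\ge2$, and let $Pa(j)$ be the set of parents of $j$ in $T$. A Gaussian linear polytree SEM is given by
\begin{equation}
\label{eq:sem}
X_j=\sum_{i\in Pa(j)}\beta_{ij}X_i+\epsilon_j,\qquad j=1,\ldots,p,
\end{equation}
with nonzero coefficients $\beta_{ij}$ and independent noises $\epsilon_j\sim\mathcal N(0,\omega_j)$, $\omega_j>0$. Rescaling the variables changes neither $T$ nor any population or sample correlation, so we take all $X_j$ to have variance one. We write $\rho_{ij}$ for the correlation of $X_i$ and $X_j$, and $\rho_{\min}$ and $\rho_{\max}$ for the smallest and largest values of $|\rho_{ij}|$ over the edges of $\T$.

\subsection{Markov Equivalence and CPDAG}

A \emph{v-structure} of a polytree is a pair of arrows $i\to k\leftarrow j$. By \citet{verma1991equivalence}, the DAGs Markov equivalent to $T$ are exactly the orientations of $\T$ with the same v-structures as $T$. The CPDAG $C_T$ keeps the arrows on which all these orientations agree, and leaves the other edges undirected.

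The next statement is the tree case of the orientation rules of \citet{meek1995causal}. Its proof uses the rooting idea of \citet[Proposition 2.1]{lou2021learning}.

\begin{proposition}
\label{prop:rule}
Starting from $\T$, orient the v-structures of $T$. Then, for as long as possible, replace a configuration $i\to j-k$ by $i\to j\to k$. The result is $C_T$.
\end{proposition}

\begin{proof}
By induction, every arrow produced is shared by all equivalent DAGs, since orienting $i\to j-k$ as $i\to j\leftarrow k$ would create a v-structure that $T$ lacks. At termination, no endpoint of an undirected edge has an incoming arrow. Choose a root in each component formed by the undirected edges, and direct these edges away from it. The nodes of these components now have at most one parent, so no v-structure is added and the DAG is equivalent to $T$. Either endpoint of an undirected edge can be the root, so both of its orientations occur.
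\end{proof}

\subsection{Polytree Learning}
\label{sec:algorithm}

Given $n$ independent observations from \eqref{eq:sem}, let $\hat\rho_{ij}$ be the sample correlations. The procedure analyzed by \citet{lou2021learning} has a tuning parameter $\gamma_{crit}$ and two steps.
\begin{enumerate}
\item \emph{Skeleton.} Let $\widehat\T$ be a spanning tree of maximum total weight for the weights $|\hat\rho_{ij}|$.
\item \emph{CPDAG.} Orient a path $i-k-j$ of $\widehat\T$ as $i\to k\leftarrow j$ whenever $|\hat\rho_{ij}|<\gamma_{crit}\sqrt{(\log p)/n}$. Then apply the rule in Proposition~\ref{prop:rule}, and call the output $\widehat C_T$.
\end{enumerate}
The sample correlations may be computed with or without centering. In both cases
\[
\hat\rho_{ij}=\frac{\langle\bm y_i,\bm y_j\rangle}{\|\bm y_i\|\,\|\bm y_j\|},
\]
where $\bm y_1,\ldots,\bm y_p$ are the columns of a matrix whose $m$ rows are independent copies of $(X_1,\ldots,X_p)$. Without centering, $m=n$. With centering, $m=n-1$, as one sees by expressing the centered columns in an orthonormal basis of $(1,\ldots,1)^\perp$.

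\section{Main Results}
\label{sec:main}

We begin with one lemma on population correlations and one on sample correlations. The sufficient conditions come next, and the lower bounds last.

\subsection{Preliminaries}

The first lemma is the polytree case of the path formula of \citet{wright1960path}.

\begin{lemma}
\label{lem:path}
If the path between $u$ and $v$ contains a v-structure, then $\rho_{uv}=0$. Otherwise $\rho_{uv}$ is the product of the coefficients along the path. In particular, $\rho_{ij}=\beta_{ij}$ for every arrow $i\to j$.
\end{lemma}

\begin{proof}
Fix $j$. For $i\in Pa(j)$, let $S_i$ be the component of $\T\setminus\{j\}$ containing $i$. No arrow enters $S_i$, so the variables in $S_i$ are functions of the noises in $S_i$. These blocks of variables and $\epsilon_j$ are therefore mutually independent. A path with a v-structure at $j$ has its ends in different blocks, which proves the first claim. Independence and \eqref{eq:sem} also give $\rho_{uj}=\beta_{ij}\rho_{ui}$ for $u\in S_i$. A path without a v-structure has an arrow pointing at one of its two ends. Removing that end and using induction proves the second claim.
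\end{proof}

Since the parents of a node are independent, any nonzero coefficients for which all the numbers $\omega_j=1-\sum_{i\in Pa(j)}\beta_{ij}^2$ are positive define a model with unit variances.

The second lemma rests on the classical fact that a correlation is the signed geometric mean of two regression slopes; see, e.g., \citet{rodgers1988thirteen}.

\begin{lemma}
\label{lem:concentration}
For all $i\ne j$ and $t>0$,
\begin{equation}
\label{eq:tail}
\P(|\hat\rho_{ij}-\rho_{ij}|\ge t)\le2(1+t^2)^{-m/2}.
\end{equation}
Consequently, if $C\ge4$, $n>4C^2\log p$ and $t=C\sqrt{(\log p)/n}$, then the event
\[
\mathcal E=\Big\{\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|<t\Big\}
\]
has probability at least $1-p^{-3}$.
\end{lemma}

\begin{proof}
The product $\|\bm y_i\|\|\bm y_j\|$ lies between $\|\bm y_i\|^2$ and $\|\bm y_j\|^2$, so $\hat\rho_{ij}$ lies between the slopes
\[
b=\frac{\langle\bm y_i,\bm y_j\rangle}{\|\bm y_i\|^2}
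\qquad\text{and}\qquad
b'=\frac{\langle\bm y_i,\bm y_j\rangle}{\|\bm y_j\|^2}.
\]
If $\hat\rho_{ij}$ is at distance at least $t$ from $\rho_{ij}$, then so is one of them. Given $\bm y_i$, the vector $\bm y_j$ has law $\mathcal N(\rho_{ij}\bm y_i,(1-\rho_{ij}^2)\bm I)$, so $b-\rho_{ij}$ is a centered Gaussian with variance at most $\|\bm y_i\|^{-2}$. The normal tail bound $\P(|\mathcal N(0,1)|\ge s)\le e^{-s^2/2}$ gives
\[
\P(|b-\rho_{ij}|\ge t)\le\E\,e^{-t^2\|\bm y_i\|^2/2}=(1+t^2)^{-m/2}.
\]
The same holds for $b'$, and \eqref{eq:tail} follows.

In the second claim $n\ge5$ and $t<1/2$, so $m\ge4n/5$ and $\log(1+t^2)\ge t^2/(1+t^2)\ge4t^2/5$. A union bound gives $\P(\mathcal E^c)\le p^2e^{-8nt^2/25}=p^{2-8C^2/25}\le p^{-3}$.
\end{proof}

From now on we fix any $C\ge4$, and let $t$ and $\mathcal E$ be as in the second claim. The sample size conditions in the next two theorems both imply $n>4C^2\log p$.

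\subsection{Skeleton Recovery}

\begin{theorem}
\label{thm:skeleton}
In the model \eqref{eq:sem}, suppose that $\rho_{\max}\le1-\delta$ for some $\delta>0$, and that
\begin{equation}
\label{eq:n_skeleton}
n>\frac{4C^2}{\delta^2}\cdot\frac{\log p}{\rho_{\min}^2}.
\end{equation}
Then $\widehat\T=\T$ on $\mathcal E$, and hence with probability at least $1-p^{-3}$.
\end{theorem}

\begin{proof}
Suppose that $\widehat\T$ has an edge $u-v$ outside $\T$. Deleting it splits $\widehat\T$ into two components, and some edge $i-j$ on the path from $u$ to $v$ in $\T$ joins them. This path has at least two edges, so $|\rho_{uv}|\le(1-\delta)|\rho_{ij}|$ by Lemma~\ref{lem:path}. On $\mathcal E$, condition \eqref{eq:n_skeleton} gives
\[
|\hat\rho_{ij}|-|\hat\rho_{uv}|>\delta\rho_{\min}-2t>0.
\]
Exchanging $u-v$ for $i-j$ thus produces a heavier spanning tree, a contradiction. Hence $\widehat\T\subseteq\T$, and both trees have $p-1$ edges.
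\end{proof}

\subsection{CPDAG Recovery}

\begin{theorem}
\label{thm:cpdag}
In the model \eqref{eq:sem}, suppose that $\rho_{\max}\le1-\delta$ for some $\delta>0$, and that
\begin{equation}
\label{eq:n_cpdag}
\gamma_{crit}>C\qquad\text{and}\qquad n>\frac{4\gamma_{crit}^2}{\delta^2}\cdot\frac{\log p}{\rho_{\min}^4}.
\end{equation}
Then $\widehat\T=\T$ and $\widehat C_T=C_T$ on $\mathcal E$, and hence with probability at least $1-p^{-3}$.
\end{theorem}

\begin{proof}
Work on $\mathcal E$. Condition \eqref{eq:n_cpdag} implies \eqref{eq:n_skeleton}, so $\widehat\T=\T$. It also implies that the threshold $\tau=\gamma_{crit}\sqrt{(\log p)/n}$ satisfies $t<\tau<\rho_{\min}^2/2$. For a path $i-k-j$ in $\T$, Lemma~\ref{lem:path} gives $|\hat\rho_{ij}|<t<\tau$ if the path is a v-structure, and $|\hat\rho_{ij}|>\rho_{\min}^2-t>\tau$ if it is not. The procedure therefore finds exactly the v-structures of $T$, and Proposition~\ref{prop:rule} applies.
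\end{proof}

\begin{remark}
These are Theorems 3.5 and 3.6 of \citet{lou2021learning}. The constants left unspecified there may be taken to be $C=4$ and $C_0(\delta)=4/\delta^2$.
\end{remark}

\subsection{Lower Bounds on the Sample Size}

Both lower bounds reduce to the following lemma, in which no graph appears.

\begin{lemma}
\label{lem:pair}
Let $|r|<1$, and let $a$ range over $M$ pairs of coordinates of $\mathbb R^p$. Let $P_a$ be the law of $n$ independent centered Gaussian vectors with unit variances, in which the pair $a$ has correlation $r$ and all other pairs have correlation zero. For any disjoint events $A_a$,
\[
\frac1M\sum_aP_a(A_a)\le\sqrt{\frac{(1-r^2)^{-n}}{M}}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law of $n$ independent standard Gaussian vectors, and let $L_a=dP_a/dQ$. Rotating the two coordinates in $a$ by $45^\circ$ preserves $Q$, and under $P_a$ it makes them independent with variances $1\pm r$. If $\phi_v$ is the density of $\mathcal N(0,v)$ and $v=1\pm r$, then
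\[
\int\frac{\phi_v^2}{\phi_1}=\frac1{v\sqrt{2\pi}}\int e^{-(2/v-1)z^2/2}\,dz=\frac1{\sqrt{v(2-v)}}=\frac1{\sqrt{1-r^2}}.
\]
Multiplying $2n$ such factors gives $\E_QL_a^2=(1-r^2)^{-n}$. By the Cauchy--Schwarz inequality,
\[
\sum_aP_a(A_a)=\sum_a\E_Q[L_a\mathbf 1_{A_a}]
\le\Big(\sum_a\E_QL_a^2\Big)^{1/2}\Big(\sum_aQ(A_a)\Big)^{1/2},
\]
and the last factor is at most one because the events are disjoint.
\end{proof}

\begin{remark}
The ingredients of this lemma are known. For $n=1$, the second moment is the formula of \citet{pearson1904theory} for the mean square contingency of a bivariate normal law. Such moments are a standard alternative to Fano's inequality \citep{guntuboyina2011lower,venkataramanan2018strong}, and \citet{arias2012detection} use them for detecting correlations. Families of graphs with a single edge appear in the lower bounds of \citet{gao2022optimal} and \citet{asiaee2026identifying}. What we add is the reduction of the two polytree problems to this one.
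\end{remark}

\begin{theorem}
\label{thm:lower}
Let $p\ge4$ and $0<\rho<1/2$, and let $\mathcal C(\rho)$ be the class of Gaussian linear polytree models on $p$ nodes with $\rho_{\min}=\rho$ and $\rho_{\max}<1/2$. All estimators $\widehat\T$ of the skeleton and $\widehat C$ of the CPDAG satisfy
\begin{equation}
\label{eq:lower}
\sup_{\mathcal C(\rho)}\P(\widehat\T\ne\T)\ge1-\sqrt{\frac{e^{n\rho^2}}{p-2}},
\qquad
\sup_{\mathcal C(\rho)}\P(\widehat C\ne C_T)\ge1-\sqrt{\frac{e^{2n\rho^4}}{\binom{p-1}2}}.
\end{equation}
In particular, these error probabilities exceed $1-1/e>1/2$ when, respectively,
\[
n<\frac{\log(p-2)-2}{\rho^2}
\qquad\text{and}\qquad
n<\frac{\log\binom{p-1}2-2}{2\rho^4}.
\]
\end{theorem}

\begin{proof}
We use polytrees with in-degrees at most two and all coefficients equal to $\rho$. Since $2\rho^2<1$, they define models in $\mathcal C(\rho)$ with unit variances. Regress out node $p$ by setting
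\[
Z_p=X_p,\qquad Z_k=\frac{X_k-\rho_{kp}X_p}{\sqrt{1-\rho_{kp}^2}}\quad(k<p).
\]
These variables have unit variances, $Z_p$ is uncorrelated with the others, and for $k<l<p$,
\begin{equation}
\label{eq:partial}
\Cov(Z_k,Z_l)=\frac{\rho_{kl}-\rho_{kp}\rho_{lp}}{\sqrt{(1-\rho_{kp}^2)(1-\rho_{lp}^2)}}.
\end{equation}
By Lemma~\ref{lem:path}, this is zero if the path from $k$ to $l$ passes through $p$ and has no v-structure. In each model below, that condition holds for all pairs but one.

\paragraph{Skeleton.}
Take the arrows $p\to k$ for $2\le k\le p-1$, and add $j\to1$ for one $j\in\{2,\ldots,p-1\}$. This gives $M=p-2$ distinct skeletons. In all of them $\rho_{1p}=\rho^2$, and $\rho_{kp}=\rho$ for $2\le k\le p-1$. The exceptional pair is $\{1,j\}$, for which \eqref{eq:partial} equals
\[
r=\frac{\rho-\rho^3}{\sqrt{(1-\rho^4)(1-\rho^2)}}=\frac{\rho}{\sqrt{1+\rho^2}},
\qquad\text{so}\qquad
\frac1{1-r^2}=1+\rho^2\le e^{\rho^2}.
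\]

\paragraph{CPDAG.}
As in \citet{lou2021learning}, take the arrows $p\to k$ for all $k<p$, and reverse two of them to form $i\to p\leftarrow j$. This gives $M=\binom{p-1}2$ distinct CPDAGs. In all of them $\rho_{kp}=\rho$ for $k<p$. The exceptional pair is $\{i,j\}$, for which \eqref{eq:partial} equals
\[
r=\frac{-\rho^2}{1-\rho^2},
\qquad\text{so}\qquad
\frac1{1-r^2}=1+\frac{\rho^4}{1-2\rho^2}\le e^{2\rho^4}.
\]

Within either family the numbers $\rho_{kp}$ do not depend on the model, so $X\mapsto Z$ is one fixed invertible map. An estimator is therefore a function of the transformed sample, which has the law $P_a$ of Lemma~\ref{lem:pair} when the exceptional pair is $a$. Let $A_a$ be the event that the estimator returns the correct answer for that model. These events are disjoint, so the lemma bounds the average probability of success and gives \eqref{eq:lower}.
\end{proof}

\begin{remark}
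Theorem~\ref{thm:lower} contains Theorem 3.7 of \citet{lou2021learning}. That theorem assumes $p\ge10$ and $\rho<1/\sqrt p$, has $5\rho^4$ in place of $2\rho^4$, and concludes that the error probability is at least $1/2$. Its restriction on $\rho$ comes from a node with $p-2$ parents in the skeleton construction, which we avoid.
\end{remark}

\section{Discussions}
\label{sec:discussion}

Taking $\delta=1/2$ in Theorems~\ref{thm:skeleton} and~\ref{thm:cpdag} and comparing with Theorem~\ref{thm:lower}, we find that the optimal sample sizes over $\mathcal C(\rho)$ have orders $(\log p)/\rho^2$ and $(\log p)/\rho^4$, for all $p\ge10$ and $0<\rho<1/2$. The proof also explains the two exponents. Both sample sizes have the form $(\log p)/r^2$, where $r$ is the one partial correlation that identifies the model. An added edge creates a partial correlation of order $\rho$, whereas a v-structure creates one of order $\rho^2$.

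Like the original theorems, ours do not determine the optimal dependence on $\delta$ as $\rho_{\max}$ approaches one. We have also not revisited the further results of \citet{lou2021learning} on the PC algorithm, inverse correlation matrices and group models. For group models, it would be interesting to know whether a comparison with regression coefficients handles canonical correlations as easily as Lemma~\ref{lem:concentration} handles ordinary ones.

\end{document}
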